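# BIT LENGTHS OF EXACT SPARSE LU FACTORS WITH RANDOM ENTRIES, AND NEARLY OPTIMAL ORDERINGS FOR SYMMETRIC PATTERNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact sparse LU factorizations are ordered to reduce the number of nonzeros, although their cost also depends on the number of bits in each nonzero. This paper asks how many bits the sparsity pattern forces. For every pattern and every structurally valid row and column ordering, it identifies by a graph search a minor that serves as a denominator of each entry of the rational LDU factors. If the nonzeros are independent and uniform in $\{1,\dots,\sigma\}$, then with high probability almost nothing more cancels. This holds for a fixed ordering when $\log\sigma\ge C\log^2n$, and for all orderings at once when $\log\sigma\ge Cn\log n$. For symmetric patterns with full diagonal, the paper gives an integer-preserving factorization that attains these denominators without greatest common divisors, together with a randomized polynomial-time ordering that uses only the pattern. In the second random regime, the resulting factors are within $O(\log^2n)$ of the smallest LDU factors under any row and column permutations, including those chosen with knowledge of the values. In contrast, a minimum-fill ordering can lose a factor $\Omega(n/\log n)$.

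**Key words.** exact linear solutions, LU factorizations, sparse IPGE word length, pivoting, nested dissection

**AMS subject classifications.** 15A23, 65F05, 65F50, 68W25, 68W30

## 1. Introduction

Exact solvers for sparse linear systems work with numbers whose length grows during elimination. Integer-preserving Gaussian elimination (IPGE) [2, 5] controls this growth by keeping every entry equal to a minor of the input. It underlies the roundoff-error-free (REF) LU factorization [6] and the sparse left-looking version, SLIP LU, of Lourenco, Escobedo, Moreno-Centeno, and Davis [14]; see also [13, 15].

The experiments in [14] show that SLIP LU usually beats rational arithmetic, but that it is occasionally hundreds of times slower. One possible source of waste is already visible on a diagonal matrix, where the $k$th REF pivot is a product of $k$ unrelated numbers. The same paper observes that no orderings have been designed for exact methods. It therefore combines a floating point column ordering with the heuristic of choosing the smallest pivot. These observations suggest a question: *which bits of an exact factorization are forced by the sparsity pattern, and how far can a choice of ordering reduce them?*

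Two lines of work come closest. Middeke, Jeffrey, and Koutschan [16] study common factors in fraction-free decompositions that arise from the Smith form or from chance divisibility in dense matrices. They also report experimental support for small pivots. On the combinatorial side, Agrawal, Klein, and Ravi [1] show that nested dissection [8, 11] approximates fill and operation count within polylogarithmic factors on graphs of bounded degree, and Hoffman, Martin, and Rose [10] prove lower bounds for grids. These ordering results count entries and operations, and they compare only symmetric orderings.

This paper makes the following contributions.

First, for any pattern, it predicts a denominator for every entry of the rational factors. For random entries of at least $C\log^2n$ bits, the prediction has the right length to first order. For random entries of at least $Cn\log n$ bits, this is true under all orderings simultaneously (Theorem 3.3).

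Second, for symmetric patterns with full diagonal, it derives a *local* REF LU factorization that produces these denominators directly. The number of integer operations has the same order as in floating point elimination (Theorem 4.1).

Third, for the same patterns, it gives an ordering whose predicted size is within $O(\log^2n)$ of the minimum over all row and column permutations, and within $O(\log n)$ of the minimum over symmetric ones (Theorem 5.1). The main step is a lower bound that permits arbitrary off-diagonal pivots, including pivots on fill entries. It follows that, for symmetric patterns with random entries of at least $Cn\log n$ bits, no pivoting rule shrinks the LDU factors by more than $O(\log^2 n)$ relative to an ordering that never sees the values (Corollary 5.5).

Section 2 fixes notation. Section 3 derives the bit lengths, section 4 the factorization, and section 5 the ordering. Section 6 concludes, and two appendices contain the longer proofs.

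## 2. Preliminaries

This section reviews the factorizations and graph concepts used later. Throughout, $n\ge2$, $\log$ is to base 2, and the entries of $A\in\mathbb Z^{n\times n}$ have absolute value at most $\sigma$. We write $A[I,J]$ for a submatrix and $A[I]=A[I,I]$.

### 2.1. REF and rational LU factorization

A *pattern* is the set of positions in which $A$ may be nonzero. An *ordering* is a pair $(P,Q)$ of permutation matrices. It is *admissible* if the pattern of every leading submatrix of $PAQ$ contains a perfect matching of rows to columns. Admissibility is necessary for $PAQ$ to have a factorization with nonzero pivots.

Once an ordering is fixed, we write $A$ for $PAQ$, $A_k$ for its leading $k\times k$ submatrix, and $\rho_k=\det A_k$, with $\rho_0=1$. If every $\rho_k\neq0$, then $A=\tilde L\tilde D\tilde U$ with unit triangular $\tilde L,\tilde U$ and diagonal $\tilde D$. For $i,j>k$,

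$$
\tilde l_{i,k}=A(i,1{:}k)A_k^{-1}\mathbf e_k,\qquad
\tilde u_{k,j}=\mathbf e_k^TA_k^{-1}A(1{:}k,j),\qquad
1/\tilde d_k=\mathbf e_k^TA_k^{-1}\mathbf e_k. \tag{1}
$$

We call the $n^2$ quantities (1) the *factor entries*. The *size* of the rational factorization is the total bit length of the numerators and denominators of its nonzero factor entries, in lowest terms. The REF factors [6] have entries $\rho_k\tilde l_{i,k}$, $\rho_k\tilde u_{k,j}$, and $\rho_k$. Thus REF LU uses $\rho_k$ as a common denominator for step $k$.

### 2.2. Symmetric patterns

The *symmetric pattern* of a graph $G$ on $n$ vertices consists of the whole diagonal and both positions of each edge. The values need not be symmetric. For a vertex set $W$, let $N(W)$ be its set of neighbors outside $W$, and let $N[W]=W\cup N(W)$.

A *symmetric ordering* $\pi=(P,P^T)$ numbers the vertices. Let $T_k$ be the component of $k$ in $G[\{1,\dots,k\}]$, and put

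$$B_k=N(T_k),\qquad c_k=1+|B_k|.$$

We use the following standard facts [12]. The set $T_k$ is the subtree of $k$ in the elimination forest. The subtrees $T_h$ of the children $h$ of $k$ are the components of $G[T_k\setminus\{k\}]$, and $B_h\subseteq\{k\}\cup B_k$. The set $B_k$ consists of ancestors of $k$, and it is the set of later neighbors of $k$ in the filled graph. The set $\{k\}\cup B_k$ is a clique of the filled graph.

Floating point storage and work are governed by $\sum c_k$ and $\sum c_k^2$. Their exact counterparts will be

$$\Phi_a(\pi)=\sum_{k=1}^n c_k^{\,a}\,|T_k|,\qquad a=1,2. \tag{2}$$

### 2.3. Separators

A set $S$ is a *$\tau$-separator of $H$* in a graph $G'$ if each component of $G'-S$ contains at most $\tau|H|$ vertices of $H$. Let $s(H)$ and $s_0(H)$ be the minimum sizes of a $\frac12$-separator of $H$ in $G$ and in $G[H]$, respectively. Intersecting a separator with $H$ shows that $s_0(H)\le s(H)$.

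**LEMMA 2.1** (Feige, Hajiaghayi, and Lee [7]). *Given $G'$ with at most $n$ vertices and a vertex set $H$, one can find in randomized polynomial time a $\frac34$-separator of $H$ whose size is at most $\alpha$ times the minimum size of a $\frac23$-separator. Here $\alpha=O(\sqrt{\log n})$, and $\alpha=O(1)$ for graphs excluding a fixed minor.*

## 3. Bit lengths from the sparsity pattern

This section treats an arbitrary pattern and an arbitrary admissible ordering. Subsection 3.1 finds the cancellation caused by the pattern. Subsection 3.2 shows that, for random values, little else cancels.

### 3.1. Symbolic phase

Fix one perfect matching for each submatrix of the pattern that has one. For principal submatrices of a symmetric pattern, take the diagonal.

Permute the rows of $A_k$ to obtain a matrix $M$ with its matching on the diagonal. The *matched digraph* has one vertex for each matched pair, and an arc $v\to w$ for each off-diagonal position $(v,w)$ in the pattern of $M$. Each factor entry of step $k$ has the form $\mathbf y^TM^{-1}\mathbf z$, where at least one of $\mathbf y,\mathbf z$ is a unit vector.

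**DEFINITION 3.1.** The *core* $\mathcal C$ of a factor entry is the set of vertices that lie on a walk from the pattern of $\mathbf y$ to the pattern of $\mathbf z$. Walks of length zero are allowed. Let $\Lambda(P,Q)$ be the sum of $|\mathcal C|$ over all factor entries.

Two graph searches find a core, as in Gilbert's prediction of nonzero structure [9]. The next lemma shows that the core also determines the denominator.

**LEMMA 3.2.** *Regard the diagonal entries $x_v$ of $M$ as indeterminates, and put*

$$\Delta=\det M[\mathcal C],\qquad \Gamma=\mathbf y[\mathcal C]^T\operatorname{adj}(M[\mathcal C])\,\mathbf z[\mathcal C].$$

*Then $\det M=\Delta\cdot\det M[\mathcal C^{c}]$ and $\mathbf y^TM^{-1}\mathbf z=\Gamma/\Delta$. If all other entries of the pattern are nonzero, then $\Gamma/\Delta$ depends on every $x_v$ with $v\in\mathcal C$, and $\Gamma$ and $\Delta$ are coprime polynomials.*

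*Proof.* The core is a union of strong components, which gives the first identity.

Expand $M^{-1}$ as a formal power series in the $1/x_v$. Its $(v,w)$ entry is the sum, over walks $v=v_0,\dots,v_r=w$, of

$$(-1)^r\prod_{i=1}^r M_{v_{i-1},v_i}\prod_{i=0}^r x_{v_i}^{-1}.$$

All walks contributing to $\mathbf y^TM^{-1}\mathbf z$ stay in $\mathcal C$. This gives the second identity.

For $v\in\mathcal C$, take a shortest walk from the pattern of $\mathbf y$ to $v$. Any other walk from that pattern to $v$ with the same monomial is also shortest and visits the same vertices. It must visit them in order of distance, so it is the same walk. Hence this monomial does not cancel, and $(\mathbf y^TM^{-1})_v\ne0$. Likewise $(M^{-1}\mathbf z)_v\neq0$, and therefore

$$\frac{\partial}{\partial x_v}\,\mathbf y^TM^{-1}\mathbf z=-(\mathbf y^TM^{-1})_v\,(M^{-1}\mathbf z)_v\neq0.$$

Finally, $\Gamma$ and $\Delta$ have degree at most one in each variable. A common factor involving $x_v$ would make their quotient independent of $x_v$. ∎

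Let $m=|\mathcal C|$. The corresponding REF entry equals $\pm\Gamma\det M[\mathcal C^c]$, so it carries a redundant minor of order $k-m$.

If $m\geq1$, then $\Gamma$ is the determinant of $M[\mathcal C]$ with one row or column replaced, because $\mathbf y$ or $\mathbf z$ is a unit vector. Hadamard's bound gives

$$|\Gamma|,\ |\Delta|\le(\sigma\sqrt m)^m. \tag{3}$$

Thus, for all values, the size of the factorization is $O(\Lambda\log(n\sigma))$. Also $\Lambda\ge n$, since each $1/\tilde d_k=\rho_{k-1}/\rho_k$ is a nonzero rational function and so has a nonempty core.

### 3.2. Random entries

Coprime polynomials can have values with a large common divisor. The following theorem shows that this rarely happens here.

**THEOREM 3.3.** *For each $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Fix any $n\times n$ pattern, and draw its entries independently and uniformly from $\{1,\dots,\sigma\}$. Call an admissible ordering* typical *if $|\rho_k|\ge\sigma^{(1-\varepsilon)k}$ for all $k$, and every factor entry with core size $m$ has denominator at least $\sigma^{(1-\varepsilon)m}$ in lowest terms.*

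*(a) If $\log\sigma\ge C\log^2n$, then an admissible ordering fixed in advance is typical with probability at least $1-1/n$.*

*(b) If $\log\sigma\ge Cn\log n$, then with probability at least $1-1/n$ all admissible orderings are typical.*

The proof is given in Appendix A. Together with (3), the theorem shows that a typical ordering has size

$$\Theta(\Lambda(P,Q)\log\sigma). \tag{4}$$

Part (b) covers every pivoting rule, including the smallest-pivot rule. For a dense pattern, every core at step $k$ has size $k$. In that regime, therefore, pivoting does not change the lengths of the denominators to first order.

The theorem also shows that, under a typical ordering, the REF pivots alone occupy $\Omega(n^2\log\sigma)$ bits, whatever the pattern.

## 4. Local REF LU factorization

This section considers a symmetric pattern and a symmetric ordering. The core of $1/\tilde d_k$ is then $T_k$. The cores of $\tilde l_{i,k}$ and $\tilde u_{k,i}$ equal $T_k$ if $i\in B_k$, and are empty otherwise. Hence

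$$\Lambda(\pi)=\sum_k(2c_k-1)|T_k|,\qquad \Phi_1(\pi)\le\Lambda(\pi)\le2\Phi_1(\pi). \tag{5}$$

Accordingly, we replace $\rho_k$ and $\rho_{k-1}$ by the local pivots

$$\delta_k=\det A[T_k],\qquad \omega_k=\det A[T_k\setminus\{k\}]=\prod_{h\text{ child of }k}\delta_h.$$

Algorithm 1 is an integer-preserving form of the multifrontal method of Duff and Reid [4]. In it, $A^{(k)}$ is the array indexed by $\{k\}\cup B_k$ that agrees with $A$ in row and column $k$ and is zero elsewhere. The arrays $E^h$ are padded with zeros.

**Algorithm 1.** Local REF LU.

For $k=1,\dots,n$:

1. Set $\omega_k=\prod_h\delta_h$, where $h$ ranges over the children of $k$.
2. Assemble $F=\omega_k\big(A^{(k)}+\sum_hE^h/\delta_h\big)$.
3. Set $\delta_k=F_{k,k}$, and store column $k$ and row $k$ of $F$ as column $k$ of $L$ and row $k$ of $U$.
4. For $i,j\in B_k$, apply the IPGE update $E^k_{i,j}=(\delta_kF_{i,j}-F_{i,k}F_{k,j})/\omega_k$.

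**THEOREM 4.1.** *Let $A$ be an integer matrix supported in a symmetric pattern, with all $\rho_k\ne0$. Algorithm 1 computes integer matrices $L$ and $U$ with*

$$A=L\operatorname{diag}(\omega_k\delta_k)^{-1}U.$$

*The output has $O(\Phi_1\log(n\sigma))$ bits. The algorithm uses $O(\sum c_k^2)$ integer additions, multiplications, and exact divisions, whose operands have total length $O(\Phi_2\log(n\sigma)\log n)$.*

*Proof.* Each $\delta_k$ divides $\rho_k$, so it is nonzero. We show by induction that $F_{k,k}=\det A[T_k]$ and

$$E^k=-\delta_k\,A[B_k,T_k]\,A[T_k]^{-1}A[T_k,B_k]. \tag{6}$$

Put $T'=T_k\setminus\{k\}$ and $K=\{k\}\cup B_k$. The matrix $A[T']$ is block diagonal over the children of $k$. The induction hypothesis therefore gives

$$F/\omega_k=A^{(k)}-A[K,T']A[T']^{-1}A[T',K].$$

No other component of $G[\{1,\dots,k-1\}]$ is adjacent to $k$. Thus row and column $k$ of $F/\omega_k$ are those of the Schur complement after $k-1$ steps. Consequently $F_{k,k}=\det A[T_k]$ and

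$$\tilde d_k=\delta_k/\omega_k,\qquad\tilde l_{i,k}=F_{i,k}/\delta_k,\qquad\tilde u_{k,j}=F_{k,j}/\delta_k.$$

These identities give the factorization. By the block inverse formula, the right side of (6) divided by $\delta_k$ has entries

$$F_{i,j}/\omega_k-F_{i,k}F_{k,j}/(\omega_k\delta_k),$$

which agrees with line 4. Since $\delta_kA[T_k]^{-1}$ is integral, so is $E^k$. Hence every division is exact.

For the cost, let $\beta=\log(n\sigma)$. The entries of $F$ and $E^k$ are determinants of order at most $|T_k|+1$, so they have $O(\beta|T_k|)$ bits. This bounds the output.

To assemble $F_{i,j}$, consider only the children $h$ with $i,j\in B_h$. Add their fractions in a balanced binary tree by cross-multiplication, without reducing. The resulting denominator divides $\omega_k$, so $O(1)$ further operations on $O(\beta|T_k|)$ bits finish the entry. A child $h$ takes part in fewer than $c_h^2$ such trees. In each, it accounts for $O(1)$ operations and for $O(\beta|T_h|)$ bits on each of $O(\log n)$ levels. Compute $\omega_k$ by a product tree in the same way. Summing over all vertices proves the bounds. ∎

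With fast integer arithmetic, the running time is $\Phi_2\log(n\sigma)$ up to factors polylogarithmic in $n\log(2\sigma)$.

Conversely, classical rational elimination computes $\tilde d_k$ and forms $(c_k-1)^2$ products with an operand $\tilde l_{i,k}$. Under a typical ordering, these numbers have total length $\Omega(\Phi_2\log\sigma)$. Thus $\Phi_2$ measures the work of classical exact elimination. It is not a lower bound for all algorithms.

## 5. Ordering schemes

This section minimizes (2) and $\Lambda$ approximately. Algorithm 2 is a nested dissection in which the first candidate separator is computed in the whole graph. In the spirit of [11], the boundary of a piece thereby influences how the piece is split. The algorithm is called on each component of $G$, and all separators come from Lemma 2.1.

**Algorithm 2.** Dissect$(H)$, where $G[H]$ is connected.

1. Compute a $\frac34$-separator $Y$ of $H$ in $G$.
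2. If $|Y|\le|N(H)|/16$, set $S=Y\cap H$. Otherwise, compute a $\frac34$-separator $S$ of $H$ in $G[H]$.
3. Order the components $H_i$ of $G[H]-S$ recursively, and then order $S$ arbitrarily.

We call the sets $H$ on which the algorithm is invoked *pieces*. In both cases $|H_i|\le\frac34|H|$, so the recursion has depth $O(\log n)$.

**THEOREM 5.1.** *For every graph $G$, the ordering $\pi$ produced by Algorithm 2 satisfies the following bounds.*

*(a) $\Lambda(\pi)=O(\alpha^2\log n)\,\Lambda(P,Q)$ for every admissible ordering $(P,Q)$ of the symmetric pattern of $G$.*

*(b) $\Phi_a(\pi)=O(\alpha^{a+1})\,\Phi_a(\pi^*)$ for $a=1,2$ and every symmetric ordering $\pi^*$.*

For general graphs, the three ratios are $O(\log^2n)$, $O(\log n)$, and $O(\log^{3/2}n)$. For graphs excluding a fixed minor, they are $O(\log n)$, $O(1)$, and $O(1)$. The proof combines one upper bound with two lower bounds.

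### 5.1. Cost of the dissection

**LEMMA 5.2.** *For $a=1,2$, with the sum taken over all pieces,*

$$\Phi_a(\pi)\le(a+2)\,17^a\alpha^{a+1}\sum_H|H|\,s_0(H)\,s(H)^a.$$

*Proof.* Fix a piece $H$. Write $b=|N(H)|$ and $b_i=|N(H_i)|$, so that $b_i\le b+|S|$. All of $N(H)$ is ordered after $H$. Thus each $v\in S$ has $T_v\subseteq H$ and $c_v\le b+|S|$. The vertices of $S$ contribute to $\Phi_a$ at most

$$\kappa(H)=|H|\,|S|\,(b+|S|)^a.$$

Define the potential $\varphi(H)=|H|\,b^{a+1}$.

Case 1: $|Y|\le b/16$. Let $x\in N(H)\setminus Y$. All $H_i$ adjacent to $x$ lie in the component of $G-Y$ containing $x$, so their total size is at most $\frac34|H|$. Therefore

$$\sum_i|H_i|\,b_i\le\left(\tfrac34b+|Y|\right)|H|\le\tfrac{13}{16}\,b\,|H|.$$

Since $b_i\le\frac{17}{16}b$ and $a\le2$,

$$\kappa(H)+\sum_i\varphi(H_i)\le\left(\tfrac1{16}+\tfrac{13}{16}\right)\left(\tfrac{17}{16}\right)^a\varphi(H)\le\varphi(H).$$

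Case 2: $|Y|>b/16$. Here

$$\sum_i\varphi(H_i)\le|H|(b+|S|)^{a+1}\le\varphi(H)+(a+1)\kappa(H).$$

Moreover, $|S|\le\alpha s_0(H)$ and $b<16\alpha s(H)$. Hence

$$\kappa(H)+\sum_i\varphi(H_i)-\varphi(H)\le(a+2)\,17^a\alpha^{a+1}|H|\,s_0(H)\,s(H)^a.$$

The last inequality thus holds in both cases. Sum it over all pieces. The potentials cancel, because each component of $G$ has potential zero. ∎

### 5.2. Comparison with symmetric orderings

The next proof charges each piece to the part of $\pi^*$ at the same scale. This idea is taken from the analysis of hierarchical clustering by Charikar and Chatziafratis [3].

**LEMMA 5.3.** *For every symmetric ordering $\pi^*$,*

$$\sum_H|H|\,s_0(H)\,s(H)^a\le8(a+1)\,\Phi_a(\pi^*).$$

*Proof.* In this proof, $T_v$, $B_v$, and $c_v$ refer to $\pi^*$. Consider the tuples $(v_0,\dots,v_a)$ whose members are pairwise equal or adjacent in the filled graph. Give each the weight $|T_v|$, where $v$ is its earliest member. At most $(a+1)c_v^a$ tuples have earliest member $v$, so the total weight is at most $(a+1)\Phi_a(\pi^*)$.

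For a piece $H$, let $k$ be the earliest vertex with $|T_k\cap H|>|H|/2$. It exists because $G[H]$ is connected. Put $K=\{k\}\cup B_k$. Each component of $G-K$ is either the subtree of a child of $k$ or disjoint from $T_k$. Thus $K$ is a $\frac12$-separator of $H$, and so $|K|\ge s(H)$ and $|K\cap H|\ge s_0(H)$.

Charge $|H|$ to each tuple in $(K\cap H)\times K^a$. These tuples have weight at least $|T_k|>|H|/2$. A tuple of weight $w$ is therefore charged only by pieces that contain $v_0$ and have size less than $2w$. Such pieces are nested and shrink by a factor of at least $4/3$ at each level. Their sizes sum to at most $8w$. ∎

### 5.3. Comparison with all orderings

The preceding argument relies on the elimination tree. It does not apply when rows and columns are permuted independently, since a vertex may then lose its row long before its column, and fill may cancel. Nevertheless, a set that is hard to separate still forces many long entries.

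**LEMMA 5.4.** *Let $(P,Q)$ be any admissible ordering of the symmetric pattern of $G$. For every family $\mathcal H$ of disjoint nonempty vertex sets,*

$$\sum_{H\in\mathcal H}|H|\,s(H)^2\le107\,\Lambda(P,Q).$$

The proof is given in Appendix B.

*Proof of Theorem 5.1.* Part (b) follows from Lemmas 5.2 and 5.3. For part (a), use (5), Lemma 5.2 with $a=1$, and $s_0\le s$. The pieces at any one depth are disjoint, so Lemma 5.4 applies at each of the $O(\log n)$ depths. ∎

**COROLLARY 5.5.** *There is an absolute constant $C$ with the following property. Let $\pi$ be computed from $G$ by Algorithm 2. Draw the entries of the symmetric pattern of $G$ independently and uniformly from $\{1,\dots,\sigma\}$, where $\log\sigma\ge Cn\log n$. With probability at least $1-1/n$, Algorithm 1 succeeds under $\pi$, and its output has at most $O(\alpha^2\log n)$ times the size of the smallest rational factorization $PAQ=\tilde L\tilde D\tilde U$ over all $P$ and $Q$.*

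*If only $\log\sigma\ge C\log^2n$, the same comparison holds against any one admissible ordering fixed in advance, with probability at least $1-2/n$.*

*Proof.* Apply Theorem 3.3 with $\varepsilon=1/2$. The output has $O(\Lambda(\pi)\log\sigma)$ bits by Theorem 4.1 and (5). A typical competing ordering has size $\Omega(\Lambda(P,Q)\log\sigma)$ by (4). Now apply Theorem 5.1(a). ∎

### 5.4. Model problems

**Band matrices.** Consider a full band of half-bandwidth $w\ge1$, with $n\ge2w+2$. Its minimum fill is zero. While at least $w+2$ vertices remain, only the two end vertices can be eliminated without fill. Every minimum-fill ordering therefore removes at least $n/4$ vertices from one end, with $c_k=w+1$ and with subtree sizes at least $1,2,3,\dots$. This gives

$$\Phi_a=\Omega(w^an^2).$$

Instead, recursively remove $w$ consecutive vertices from the middle of each interval. Then $c_k\le3w$, and

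$$\Phi_a=O(w^{a+1}n\log n).$$

For tridiagonal matrices, this is the familiar binary splitting of a continued fraction. The local REF factors have $O(n\log n\log(n\sigma))$ bits. For typical orderings, both the minimum-fill rational factors and the SLIP LU factors have $\Omega(n^2\log\sigma)$ bits. Thus minimizing fill can lose a factor $\Omega(n/\log n)$.

**Grids.** The square grid with vertex set $V$ has $s(V)=\Omega(\sqrt n)$. Lemma 5.4 gives $\Lambda(P,Q)=\Omega(n^2)$ for every admissible ordering. George's dissection [8] has $O(4^l)$ pieces at level $l$, each contributing $O((n/4^l)^2)$ to $\Phi_1$. Hence it attains $\Lambda=O(n^2)$, and it is optimal up to a constant among all row and column permutations.

## 6. Conclusion

For random entries of sufficient length, the size of an exact sparse LDU factorization is determined up to a constant by the combinatorial quantity $\Lambda$ and by $\log\sigma$. For symmetric patterns, this size is attained in integer arithmetic and can be nearly minimized before any value is seen.

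The results have three limitations. First, the lower bounds on bit length concern the factorization with unit triangular factors and random entries. Matrices with small structured entries, such as many linear programming bases, may cancel much more, although the upper bounds still apply. Second, the work $\Phi_2$ is compared only among symmetric orderings, and no computational study is reported. Third, Algorithms 1 and 2 apply to an unsymmetric pattern only through the graph of $A+A^T$, with nonzero diagonal pivots and without an optimality guarantee. Whether $\Lambda$ can be approximated within a polylogarithmic factor for all unsymmetric patterns remains open.

## Appendix A. Proof of Theorem 3.3

The proof reveals the matched entries one at a time and bounds the growth of a greatest common divisor. Eliminating one variable to obtain a short list of possible primes is the idea behind the Ekedahl–Poonen sieve [17]. The tail estimate uses Rankin's trick.

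*Proof.* Taking $C$ large, we may assume $\sigma\ge n^2$. Put

$$X=\sigma^{\varepsilon/2},\qquad \ell=4n\log\sigma,\qquad\theta=1/\ln\ell<1/2.$$

Fix a factor entry with core size $m\geq1$. Condition on all entries of $A$ except the diagonal entries $x_1,\dots,x_m$ of $M[\mathcal C]$. Let $\Delta_t$ be the leading principal minor of order $t$ of $M[\mathcal C]$, with $\Delta_0=1$.

*Step 1: An integer divisible by all new common factors.* For $0\le t\le m$, regard $\Gamma$ and $\Delta$ as polynomials in $x_{t+1},\dots,x_m$. Call their coefficients the *stage $t$ coefficients*, and let $g_t$ be the greatest common divisor of the values of these coefficients. One of them is $\Delta_t$. Thus $g_0=1$ and $g_m=\gcd(\Gamma,\Delta)$.

The stage $t$ coefficients have the form $a_ix_t+b_i$, where the $a_i$ and $b_i$ together are exactly the stage $t-1$ coefficients. In particular, $g_{t-1}$ divides $g_t$.

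Write $\Delta_t=\Delta_{t-1}x_t+b$. For some $i$, the polynomial

$$R_t=\Delta_{t-1}b_i-a_ib\in\mathbb Z[x_1,\dots,x_{t-1}]$$

is nonzero. Otherwise, every stage $t$ coefficient would equal $(a_i/\Delta_{t-1})\Delta_t$. Then $\Gamma/\Delta$ would not depend on $x_t$, contrary to Lemma 3.2. Since

$$R_t=\Delta_{t-1}(a_ix_t+b_i)-a_i\Delta_t,$$

the integer $g_t$ divides the value of $R_t$.

Both $\Gamma$ and $\Delta$ are determinants of order $m$ with entries bounded by $\sigma$. Hence every coefficient has absolute value at most $(n\sigma)^n$, and $|R_t|\le2(n\sigma)^{2n}\le2^\ell$. Also, $R_t$ has degree at most $2n$. By the Schwartz–Zippel lemma [18], it vanishes with probability at most $2n/\sigma\le2/X$.

*Step 2: Revealing one entry.* Fix $x_1,\dots,x_{t-1}$ such that $R_t\ne0$ and $\Delta_{t-1}\ne0$. The ratio $\Delta_t/\Delta_{t-1}$ equals $x_t$ plus a constant, so

$$\Pr\big[\,|\Delta_t|<(\sigma/X)|\Delta_{t-1}|\,\big]\le3/X. \tag{7}$$

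Put $a_i'=a_i/g_{t-1}$ and $b_i'=b_i/g_{t-1}$. These integers have no common factor, and

$$\gamma:=g_t/g_{t-1}=\gcd\nolimits_i(a_i'x_t+b_i').$$

Suppose an integer $d$ divides $\gamma$ for two values $x,x'$ of $x_t$. Then $d$ divides every $a_i'(x-x')$ and every $b_i'(x-x')$, so it divides $x-x'$. Therefore

$$\Pr[d\mid\gamma]\le1/d+1/\sigma.$$

If $\gamma>X$, then $\gamma$ has a prime factor greater than $X$ or a divisor in $(X,X^2]$. This number divides $R_t$, which has at most $\ell$ prime factors. Since $X^2\le\sigma$,

$$\Pr[\gamma>X]\le\frac{2\ell}X+\sum_{d\mid R_t,\ d>X}\frac2d\le\frac{2\ell}X+2X^{-\theta}\prod_{p\mid R_t}(1-p^{\theta-1})^{-1}.$$

For $p\le\ell$ we have $p^{\theta-1}\le e/p$, and for $p>\ell$ we have $p^{\theta-1}\le e/\ell$. Thus $\sum_{p\mid R_t}p^{\theta-1}\le e\ln\ell+e$. Using $-\ln(1-u)\le2u$ for $0\le u\le2^{-1/2}$, the product is at most $(e\ell)^6$. Hence

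$$\Pr[\gamma>X]=O(\ell^6X^{-\theta}). \tag{8}$$

*Step 3: Union bound.* Call step $t$ bad if $R_t=0$ or if the event in (7) or (8) occurs. The probability that $t$ is the first bad step is $O(\ell^6X^{-\theta})$. If no step is bad, then $|\Delta|\ge(\sigma/X)^m$ and $g_m\le X^m$. The reduced denominator is then at least

$$(\sigma/X^2)^m=\sigma^{(1-\varepsilon)m}.$$

Applying (7) alone to all $k$ matched entries of $A_k$ gives $|\rho_k|\ge(\sigma/X)^k$, except with probability at most $3n/X$.

A fixed ordering has $n^2$ factor entries and $n$ minors $\rho_k$. It therefore fails to be typical with probability

$$O\big(\ell^9\sigma^{-\varepsilon/(2\ln\ell)}\big).$$

Over all orderings, a factor entry is determined by its type, the row and column sets of $A_k$, and two further indices. There are thus at most $3n^24^n$ different factor entries, and at most $4^n$ minors up to sign. The bound for all orderings is therefore larger by a factor $O(4^n)$.

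Finally, $\ln\ell=O(\log n+\log\log\sigma)$. For $C$ large, $\varepsilon\ln\sigma/\ln\ell$ exceeds any prescribed multiple of $\ln\ell$ in case (a), and of $n+\ln\ell$ in case (b). Both failure probabilities are then at most $1/n$. ∎

## Appendix B. Proof of Lemma 5.4

The proof follows the best separator around $H$ as it shrinks during elimination. The device of tracking the component that holds most of $H$ is that of a haven [19].

*Proof.* Fix $H\in\mathcal H$, and put $s=s(H)$ and $q=\lfloor s/4\rfloor$. Suppose first that $q\ge1$. Call a vertex set *heavy* if it contains more than half of $H$. Any two heavy sets intersect. If $|S|<s$, then $G-S$ has a heavy component.

Write $\partial W=|N(W)|$. A connected set that avoids $N(W)$ lies either inside $W$ or outside $N[W]$. This gives two facts.

(i) If $\partial W<s$ and $N[W]$ is heavy, then $W$ is heavy.

(ii) If $W$ is heavy and $|N(W)\cup S|<s$, then the heavy component of $G-(N(W)\cup S)$ lies in $W\setminus S$.

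*Step 1: Choosing $q$ elimination steps.* Let $I_t$ and $J_t$ be the sets of vertices whose rows and columns, respectively, are among the first $t$. Let $v_t$ be the vertex of the $t$th column. Define

$$\lambda_t=\min\{\partial W:W\subseteq J_t\text{ heavy}\},\qquad\lambda_t'=\min\{\partial W:W\subseteq I_t\text{ heavy}\}.$$

Both sequences are nonincreasing, from $\infty$ at $t=0$ to $0$ at $t=n$.

Suppose $\lambda_t<s-1$ is attained by $W$. By (ii), $W\setminus\{v_t\}$ is heavy. Its neighbors lie in $N(W)\cup\{v_t\}$, so $\lambda_{t-1}\le\lambda_t+1$. Consequently $\lambda$ takes each of the values $0,\dots,s-1$. The same holds for $\lambda'$.

Let $t^*$ be the first index at which one of the two sequences reaches $q$. Transposition preserves the pattern, and it exchanges rows with columns and $\tilde L$ with $\tilde U$. We may thus assume $\lambda_{t^*}=q$. Then $\lambda'_t\ge q$ for all $t\le t^*$.

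For each $r=q,\dots,2q-1$, take the first $t$ with $\lambda_t=r$. These are $q$ distinct indices, all at most $t^*$. Fix one of them, and fix a heavy $W\subseteq J_t$ with

$$\partial W=r<\lambda_{t-1}.$$

*Step 2: A heavy strong component.* Name each vertex of the matched digraph of $A[I_t,J_t]$ by its column $v$, and let $\nu(v)$ be the matched row. For $v\ne v'$, there is an arc $v\to v'$ exactly when $\nu(v)\in N[v']$. For every $Z\subseteq J_t$, we have $\nu(Z)\subseteq N[Z]$ and $|\nu(Z)|=|Z|$. Hence

$$\partial Z=|N[Z]\setminus\nu(Z)|.$$

Let $D$ be the subdigraph induced on $W$. If $Z\subseteq W$ is closed under predecessors in $D$, then $N[Z]\cap\nu(W)=\nu(Z)$. Therefore

$$\partial Z=|N[Z]\setminus\nu(W)|\le|N[W]\setminus\nu(W)|=r. \tag{9}$$

List the strong components of $D$ in topological order, and let $Z_i$ be the union of the first $i$. Each $Z_i$ is closed under predecessors. Choose the first heavy $Z_i$, and put $K=Z_i\setminus Z_{i-1}$.

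By (9), the set $N(Z_i)\cup N(Z_{i-1})$ has at most $2r<s$ vertices. By (ii), the heavy component left by its removal lies in $Z_i$. That component cannot lie inside $Z_{i-1}$, which is not heavy, so it avoids $Z_{i-1}$. Thus the strongly connected set $K$ is heavy.

*Step 3: The pivot column reaches $K$.* Let $Z$ be the set of vertices from which $K$ is reachable in $D$. It is heavy and closed under predecessors, so $\partial Z\le r<\lambda_{t-1}$. By the definition of $\lambda_{t-1}$, the set $Z$ is not contained in $J_{t-1}$. Hence $v_t\in Z$.

*Step 4: $K$ reaches at least $q$ later columns.* Let $Z'$ be the set of vertices reachable from $K$ in the whole matched digraph, and put $W'=\nu(Z')\subseteq I_t$. Since $Z'$ is closed under successors, $N[W']\cap J_t=Z'$. As $|Z'|=|W'|$, exactly $\partial W'$ columns of $N[W']$ lie outside $J_t$.

The set $N[W']$ contains $K$, so it is heavy. If $\partial W'<q$, then $W'$ is heavy by (i), which contradicts $\lambda'_t\ge q$. Thus there are at least $q$ such columns $j$.

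For each of them, there is a walk that starts at $v_t$, visits all of $K$, and ends at a vertex whose matched row meets column $j$ in the pattern. By (1) and Definition 3.1, the core of the entry of $\tilde U$ in row $t$ and column $j$ contains $K$.

*Step 5: Summation.* Steps 1–4 give one of two alternatives. Either $q^2$ entries of $\tilde U$ have heavy cores, with vertices named by columns, or $q^2$ entries of $\tilde L$ have heavy cores, with vertices named by rows. Each core is named in only one way, and the members of $\mathcal H$ are disjoint. Their contributions to the core sizes therefore add, giving

$$\sum_{H\in\mathcal H}\tfrac12\,|H|\,\lfloor s(H)/4\rfloor^2\le\Lambda(P,Q).$$

Every integer $s\ge0$ satisfies $s^2\le49\lfloor s/4\rfloor^2+9$. Since $\sum_H|H|\le n\le\Lambda$, we obtain

$$\sum_{H\in\mathcal H}|H|\,s(H)^2\le98\Lambda+9n\le107\Lambda.\qquad∎$$
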